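# A Limited-Memory Gradient Algorithm for Solving Convex Minimization Problems with Few Outlying Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

On a convex quadratic, the conjugate gradient method is governed by the condition number $\kappa=L/\sigma$ of an interval $[\sigma,L]$ that contains all but a few eigenvalues. Motivated by the matrix $\ell_{2,1}$-norm, we show that comparable rates are attainable on nonquadratic functions. We first consider convex composite problems with an $L$-Lipschitz gradient part and bounded level sets. The level set at height $\delta$ above the minimum is assumed to lie within $\sqrt{2\delta/\sigma}$ of an unknown $d$-dimensional affine subspace. When the optimal value is known, our algorithm reaches accuracy $\varepsilon$ in $O((d+1)(\sqrt\kappa+d^2)\log(1/\varepsilon))$ proximal gradient steps. For $d\ge1$, $\kappa\ge\max\{2,d^4\}$ and small $\varepsilon$, this is optimal among deterministic methods in high dimension. We then consider convex $C^2$ functions whose Hessian is bounded by $M$ and has, at each point, at most $d$ eigenvalues outside $[\sigma,L]$. The eigenvectors may vary arbitrarily. Given the optimal value and a bound on the distance to a minimizer, $\mathrm{poly}(d)\sqrt\kappa\,\log^3(2M/L)\log(1/\varepsilon)$ values and gradients suffice. Without the optimal value, both bounds grow by at most one logarithmic factor. Neither depends on the dimension.

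## 1 Introduction

In multi-task learning, features shared by $t$ tasks are commonly selected by solving
$$\min_{X\in\mathbb R^{n\times t}}\ \Phi(X)=F(X)+\mu\|X\|_{2,1},\qquad \|X\|_{2,1}=\sum_{i=1}^n\|X_{i,:}\|_2, \tag{1}$$
where $F$ is a smooth loss and $\mu>0$. Xiao, Wang and Liu [1] extended the spectral gradient method [2] to this model. They proved that a subsequence of the search directions tends to zero, but gave no rate. In their experiments, the iteration count hardly changes as $t$ grows.

Model (1) has a special spectrum. At a matrix with no zero row, the Hessian of $\|X\|_{2,1}$ has $n$ zero eigenvalues, and its other $n(t-1)$ eigenvalues are the numbers $1/\|X_{i,:}\|_2$. For convex $F$, the objective is therefore curved in all but $n$ directions, and these directions turn with $X$.

For a quadratic, a few flat directions do little harm. If $d$ eigenvalues lie in $[0,\sigma)$ and the rest in $[\sigma,L]$, conjugate gradients need $O((d+1)\sqrt\kappa\log(1/\varepsilon))$ steps. Each eigenvalue above $L$ costs one further step [3, 4]. The proofs use polynomials in a fixed matrix. This raises a question that goes beyond Model (1): *can a method using only values and gradients exploit a clustered spectrum when the function is not quadratic and the outlying directions are unknown and moving?*

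Several lines of work come close.

- Accelerated methods converge linearly under quadratic growth [5, 6], but their rate depends on the flattest direction.
- Cutting-plane methods tolerate flat directions, but pay for the whole dimension [7]. The method of [8] joins these two regimes, and that of [9] adapts its working dimension by discovering directions from gradients.
- Davis, Drusvyatskiy and Jiang [10] obtain local, nearly linear convergence under fourth-order growth.
- Kelner et al. [11] exploit several spectral clusters for sums of functions on fixed orthogonal subspaces.
- Liu et al. [12] exploit eigenvalue decay. For general convex functions, they require a Lipschitz Hessian and obtain bounds polynomial in $1/\varepsilon$.

To our knowledge, no global, dimension-free bound polylogarithmic in $1/\varepsilon$ was known under a pointwise count of outlying eigenvalues.

This paper answers the question affirmatively for convex functions. The first contribution is a limited-memory algorithm that finds the long directions of a bounded level set by tilting the objective (Theorem 1). Suppose the level sets are thin outside $d$ directions, the optimal value is known, and $\kappa\ge d^4$. Then the algorithm matches the conjugate gradient bound up to an absolute constant. Theorem 3 shows that this bound cannot be improved at high accuracy. The second contribution is a reduction from a pointwise condition on a bounded Hessian, with outliers at both ends of the spectrum, to this geometric setting (Theorem 2). No modulus of continuity of the Hessian is needed. In both results, an unknown optimal value costs at most one more logarithmic factor.

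Section 2 constructs the algorithm, and Section 3 establishes its complexity. Section 4 treats outlying eigenvalues and proves the lower bound. Section 5 concludes.

## 2 Algorithm

### 2.1 Notations and preliminaries

We work in a Euclidean space $\mathbb E$ of arbitrary finite dimension. For a positive definite matrix $H$, put $|g|_H=\langle g,Hg\rangle^{1/2}$. Logarithms are natural, and $O(\cdot)$ hides only absolute constants. We fix $0<\sigma\le L$ and put $\kappa=L/\sigma$. The objective $\Phi$ is closed and convex and attains a finite minimum $\Phi^*$. Its level sets are
$$\Omega(\delta)=\{x:\Phi(x)\le\Phi^*+\delta\}.$$

Let $Z=\sum_i z_iz_i^\top$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and let $E$ be a linear subspace of dimension at most $k$. Ky Fan's maximum principle gives
$$\sum_{j>k}\lambda_j\le\sum_i\operatorname{dist}(z_i,E)^2. \tag{2}$$

An **$L$-step** of a convex function $\Psi$ at $q$ is a pair $(q^+,g)$, supplied with the finite value $\Psi(q^+)$, such that
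$$\Psi(x)\ge\Psi(q^+)+\langle g,x-q\rangle+\frac{\|g\|^2}{2L}\qquad\text{for all }x. \tag{3}$$
Suppose $\Psi=F+h$, where $F$ is convex with $L$-Lipschitz gradient and $h$ is closed, proper and convex. Then (3) holds with
$$q^+=\operatorname{prox}_{h/L}\bigl(q-\nabla F(q)/L\bigr),\qquad g=L(q-q^+);$$
see [13, Lemma 2.3]. For Model (1), $q^+-q$ is the direction of [1] with spectral coefficient $L$.

We will need $L$-steps only for functions of the form
$$\Psi(x)=\Phi(p+x)-\Phi(p)-\langle a,x\rangle. \tag{4}$$
If $\Phi=F+h$ as above, each costs one gradient, one proximal mapping and one objective value.

### 2.2 Algorithm

The algorithm keeps a point $p$, an upper bound $\delta$ on $\Phi(p)-\Phi^*$, and a list of vectors $s_1,\dots,s_m$. These define the metric
$$H=\rho^2I+\sum_{i=1}^m s_is_i^\top,\qquad \rho^2=\frac{128\,\delta}{\sigma}. \tag{5}$$
The matrix $H$ always refers to the current list and the current $\delta$. To **prune** the list, we delete vectors satisfying $\langle s_i,H^{-1}s_i\rangle<1/4$, one at a time, until none is left to delete.

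The following subroutine either decreases $\Psi$ or shows that every point of much lower value is far away.

**Algorithm 1 (Probe$(\Psi,\theta)$)**

**Step 0.** Set $y=w=0$ and
$$\tau=\kappa^{-1/2},\qquad \gamma=\frac1{96(m+\kappa^{1/4})},\qquad K=\lceil144/\gamma^2\rceil,\qquad c=\gamma\sum_i s_i.$$

**Step 1.** Put $z=c-\gamma Hw$. Compute an $L$-step $(q^+,g)$ of $\Psi$ at $q=(1-\tau)y+\tau z$. If $\Psi(q^+)>\Psi(y)-\tau\theta$, go to Step 3.

**Step 2.** Set $y:=q^+$. If $\Psi(y)\le-\theta$, return the *point* $y$. Otherwise go to Step 1.

**Step 3.** If $g=0$, return the *cut* $v=0$. Otherwise set $w:=w+g/|g|_H$. On the $K$-th visit to this step, return the *cut*
$$v=-\frac{w}{\gamma(|w|_H^2+K)}.$$
On earlier visits, go to Step 1.

**Lemma 1.** Let $\Psi$ be convex with $\Psi(0)=0$ and $\Psi(s_i)\le2\delta$ for all $i$, and let $\theta\ge\delta/12$. Then Algorithm 1 uses $O(\sqrt\kappa+m^2)$ $L$-steps. It returns either a point with $\Psi(y)\le-\theta$, or a cut with $|v|_H\le1/24$ such that
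$$\Psi(x)\le-6\theta\quad\Longrightarrow\quad\langle v,x\rangle\ge-\frac{\Psi(x)}{6\theta}. \tag{6}$$

**Proof.** Step 2 is visited at most $\lceil1/\tau\rceil$ times and Step 3 at most $K$ times, which gives the count. A returned cut satisfies $|v|_H\le1/(2\gamma\sqrt K)\le1/24$. It remains to prove (6).

Consider a visit to Step 3. Apply (3) at $(1-\tau)y+\tau x'$ and use convexity. Since $\Psi(q^+)>\Psi(y)-\tau\theta$ and $\Psi(y)>-\theta$, we obtain
$$\Psi(x')\ge-2\theta+\langle g,x'-z\rangle+\frac{\|g\|^2}{2L\tau}\qquad\text{for all }x'. \tag{7}$$
If $g=0$, this makes (6) vacuous. Otherwise fix $x$ with $\Psi(x)\le-6\theta$. Choose $\epsilon_i\in\{-1,1\}$ with $\epsilon_i\langle g,s_i\rangle=|\langle g,s_i\rangle|$, and take
$$x'=\frac x2+c+\gamma\sum_i\epsilon_is_i.$$
This is a convex combination of $x$, $0$ and the $s_i$, in which each $s_i$ has weight $0$ or $2\gamma$. Hence $\Psi(x')\le-3\theta+4\gamma m\delta$. We also have
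$$\frac{\|g\|^2}{2L\tau}\ge\gamma\rho\|g\|-\frac{L\tau\gamma^2\rho^2}{2},\qquad \rho\|g\|+\sum_i|\langle g,s_i\rangle|\ge|g|_H,$$
and
$$4\gamma m\delta+\frac{L\tau\gamma^2\rho^2}{2}=(4\gamma m+64\sqrt\kappa\,\gamma^2)\delta\le\frac{\delta}{12}\le\theta.$$
Substitution into (7) gives $\langle g,x/2+\gamma Hw\rangle+\gamma|g|_H\le0$, where $w$ is the value before the update. With $\hat g=g/|g|_H$, this reads
$$\langle\hat g,x\rangle+\gamma\bigl(|w+\hat g|_H^2-|w|_H^2+1\bigr)\le0.$$
Summing over the $K$ visits yields $\langle v,x\rangle\ge1$.

Finally, convexity and $\Psi(0)=0$ show that the point $6\theta x/|\Psi(x)|$ also has value at most $-6\theta$. Applying the last inequality to this point proves (6). ♯

We now state the main algorithm.

**Algorithm 2**

**Step 0.** Take $x_0\in\operatorname{dom}\Phi$, a lower bound $b\le\Phi^*$, and numbers $D,\varepsilon>0$. Set $p=x_0$ and $\delta=\delta_0:=\Phi(x_0)-b$. Start with an empty list.

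**Step 1.** If $\delta\le\varepsilon$, return $p$. If $\Phi(p)-b\le11\delta/12$, set $p'=p$ and go to Step 5.

**Step 2.** Run Probe on (4) with $a=0$ and $\theta=\delta/12$. If it returns a point $y$, set $p'=p+y$ and go to Step 5. If it returns a cut $v$, set $u=v$.

**Step 3.** If $D\|u\|<1$, set $p'=p$ and go to Step 5. Otherwise, if $|u|_H>1/12$, go to Step 2.

**Step 4.** Run Probe on (4) with $a=\delta u/|u|_H$ and $\theta=2\delta$.

- *Insertion.* If it returns a point $y$, append $s=|u|_H\,y/\langle u,y\rangle$ to the list and prune.
- *Refinement.* If it returns a cut $v$, set $u:=12|u|_H\,v$.

Go to Step 3.

**Step 5.** Replace each $s_i$ by $(p+s_i-p')/3$, and append $(p-p')/3$. Set $p:=p'$ and $\delta:=11\delta/12$. Prune, and go to Step 1.

The work done with one value of $\delta>\varepsilon$ is called a *stage*.

**Remark 1.** Several ingredients are borrowed. The alternative between a descent step and a deep cut appears in accelerated level methods [14, 15] and in [8]. The update of $w$ is the perceptron update. Stretching the metric along a discovered direction resembles [16], and deletion by leverage follows [17].

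The new ingredient is Step 4. The slope along a long valley may be too small to detect cheaply, so we amplify it by a linear tilt. The tilted problem either reveals a long chord of the level set, or doubles the certified distance to all substantially better points.

## 3 Convergence analysis

The analysis rests on the following condition.

**Assumption 1.** The set $\Omega(2\delta_0)$ has diameter at most $D$. For every $\delta\in(0,2\delta_0]$, there is an affine subspace $E_\delta$ of dimension at most $d$ such that
$$\operatorname{dist}(x,E_\delta)^2\le 2\delta/\sigma\qquad\text{for all }x\in\Omega(\delta).$$

A $\sigma$-strongly convex function satisfies the second condition with $d=0$. Algorithm 2 is given neither $d$ nor the subspaces.

**Lemma 2.** Under Assumption 1, Algorithm 2 is well defined and maintains the following properties.

(a) $\Phi(p)-\Phi^*\le\delta$.

(b) $\Phi(p+s_i)\le\Phi(p)+\delta$ for all $i$.

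(c) In Steps 3 and 4, $\langle u,x\rangle\ge1$ whenever $\Phi(p+x)\le\Phi(p)-\delta/2$.

Moreover, a refinement multiplies $|u|_H$ by at most $1/2$. An insertion, before pruning, multiplies $|u|_H$ by $\sqrt2$ and $\det H$ by at least $2$.

**Proof.** We argue by induction. Properties (a) and (b) hold initially. By (b) and $|\langle u,s_i\rangle|\le|u|_H$, both calls to Probe satisfy the hypotheses of Lemma 1. A cut returned in Step 2 satisfies (c) by (6). On entry to Step 4 we have $0<|u|_H\le1/12$.

Consider a refinement. If $\Phi(p+x)\le\Phi(p)-\delta/2$, then (c) gives
$$\Psi(x)\le-\delta/|u|_H\le-12\delta=-6\theta.$$
By (6), $\langle v,x\rangle\ge1/(12|u|_H)$, so the new $u$ satisfies (c). Its norm is at most half the old one, because $|v|_H\le1/24$.

Consider an insertion, and put $\alpha=\langle u,y\rangle/|u|_H$. From (a) and $\Psi(y)\le-2\delta$,
$$-\delta\le\Phi(p+y)-\Phi(p)\le(\alpha-2)\delta.$$
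Thus $\alpha\ge1$, and $s=y/\alpha$ satisfies (b) by convexity. Since $\langle u,s\rangle=|u|_H$, appending $s$ doubles $|u|_H^2$. The Cauchy–Schwarz inequality gives $\langle s,H^{-1}s\rangle\ge1$, so $\det H$ at least doubles.

Finally, on entry to Step 5 we have $\Phi(p')-\Phi^*\le11\delta/12$. This is immediate when we come from Step 1 or Step 2. When we come from Step 3, a minimizer $x^*$ satisfies $\langle u,x^*-p\rangle\le D\|u\|<1$, so (c) gives
$$\Phi(p)-\Phi^*<\delta/2. \tag{8}$$
Hence (a) is preserved. The points $p$ and $p+s_i$ have values at most $\Phi^*+2\delta\le\Phi(p')+2\delta$. Moving from $p'$ one third of the way to any of them gives a value at most $\Phi(p')+2\delta/3$. Hence (b) is preserved too. ♯

Define
$$\ell=\log\Bigl(2+\frac{\delta_0+\sigma D^2}{\varepsilon}\Bigr),\qquad \ell_b=\log\Bigl(1+\frac{\Phi^*-b}{\varepsilon}\Bigr).$$
Then $\ell_b\le\ell$, and $\ell_b=0$ when $b=\Phi^*$. We may assume $\delta_0>\varepsilon$. The number of stages is then $J=O(\ell)$, and $\delta\ge11\varepsilon/12$ throughout.

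**Lemma 3.** Under Assumption 1, $m\le8d$ after every pruning, and the total number $A$ of insertions is $O((d+1)\ell)$.

**Proof.** By Lemma 2, $p$ and all $p+s_i$ belong to $\Omega(2\delta)$. Thus $\|s_i\|\le D$, and some linear subspace $E$ of dimension at most $d$ satisfies
$$\operatorname{dist}(s_i,E)^2\le16\delta/\sigma=\rho^2/8.$$
Let $S=[s_1,\dots,s_m]$, and let $\lambda_j$ be the eigenvalues of $SS^\top$. After pruning, (2) gives
$$\frac m4\le\sum_i\langle s_i,H^{-1}s_i\rangle=\sum_j\frac{\lambda_j}{\rho^2+\lambda_j}\le d+\frac m8.$$
Hence $m\le8d$.

Now consider the potential
$$V=\log\det(H/\rho^2)=\log\det(I+S^\top S/\rho^2).$$
It starts at $0$. By Hadamard's inequality it never exceeds $(8d+1)\log(1+D^2/\rho^2)\le(8d+1)\ell$. An insertion raises $V$ by at least $\log2$. A deletion lowers it by at most $\log(4/3)$, and there are at most $A+J$ deletions.

In Step 5, the old list and the new list before pruning satisfy $S=S'T$. Each column of $T$ has exactly two nonzero entries, $3$ and $-3$. Put $G=S'^\top S'/\rho^2$ and $B=I+TT^\top$. Then
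$$\det(I+T^\top GT)\le\det(I+G^{1/2}BG^{1/2})=\det B\,\det(B^{-1}+G)\le19^m\det(I+G),$$
where we used Hadamard's inequality for $\det B=\det(I+T^\top T)$. Decreasing $\rho$ can only raise $V$. So Step 5 lowers $V$ by at most $8d\log19$ before pruning.

Altogether, at any time,
$$A\log2-(A+J)\log(4/3)-8dJ\log19\le(8d+1)\ell.$$
This gives $A=O((d+1)\ell)$. ♯

**Theorem 1.** Suppose that Assumption 1 holds and that $L$-steps of the functions (4) are available. Then Algorithm 2 returns $p$ with $\Phi(p)-\Phi^*\le\varepsilon$ after
$$O\bigl((d+1+\ell_b)(\sqrt\kappa+d^2)\,\ell\bigr) \tag{9}$$
$L$-steps. Its list never holds more than $8d+1$ vectors.

**Proof.** By Lemmas 1 and 3, a call to Probe costs $O(\sqrt\kappa+d^2)$ steps. It remains to count the calls.

A *run* starts when Step 2 returns a cut, and ends at the next entry to Step 2 or Step 5. Pruning does not increase $|u|_H$. By Lemma 2, after $i$ insertions and $r$ refinements within a run,
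$$|u|_H\le\tfrac1{24}\,2^{i/2-r}. \tag{10}$$
At each entry to Step 4 we have $|u|_H\ge\rho\|u\|\ge\rho/D$. Hence $r\le i/2+O(\ell)$ throughout any run. By Lemma 3, every run is therefore finite.

A run ending at Step 2 has $|u|_H>1/12$, so (10) gives $i\ge1$ and $r\le i/2$. In particular, Step 2 is executed at most $J+A$ times.

A run ending at Step 5 ends its stage. In that stage, (8) holds and the second test in Step 1 failed. Hence
$$\varepsilon<\delta<\tfrac{12}5(\Phi^*-b).$$
Since $\delta$ decreases geometrically, there are $O(\ell_b)$ such stages.

The total number of calls is thus $O(J+A+\ell_b\ell)=O((d+1+\ell_b)\ell)$. The accuracy follows from Lemma 2(a), and the memory bound from Lemma 3. ♯

**Remark 2.** Consider Model (1), with $F$ convex and $\nabla F$ $L$-Lipschitz. Suppose that all rows have norm at most $r$ on $\Omega(2\delta_0)$. For a minimizer $X^*$, the matrix $W=-\nabla F(X^*)/\mu$ satisfies $\|W_{i,:}\|\le1$ and $\langle W,X^*\rangle=\|X^*\|_{2,1}$. On $\Omega(2\delta_0)$ we therefore have
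$$\Phi(X)-\Phi^*\ge\mu\sum_i\bigl(\|X_{i,:}\|-\langle W_{i,:},X_{i,:}\rangle\bigr)\ge\frac{\mu}{2r}\sum_i\bigl\|X_{i,:}-\|X_{i,:}\|W_{i,:}\bigr\|^2.$$
So Assumption 1 holds with $d=n$, $\sigma=\min\{L,\mu/r\}$, $D=2r\sqrt n$ and $E_\delta=\{\operatorname{Diag}(\xi)W:\xi\in\mathbb R^n\}$. The resulting bound (9) has no explicit dependence on the number of tasks.

## 4 Outlying eigenvalues and optimality

We now pass from level sets to Hessians, and then compare (9) with a lower bound.

### 4.1 Small eigenvalues

The next lemma turns a pointwise count of eigenvalues into a global statement. Its second half is a proof of Pukhov's inequality between Bernstein and Kolmogorov widths [18].

**Lemma 4.** Let $f\in C^2(\mathbb E)$ be strongly convex, with any positive modulus. Suppose that $\nabla^2f(x)$ has at most $d$ eigenvalues below $\sigma$ at every $x$. Then, for each $\delta>0$, there is a linear subspace $E$ of dimension at most $2d$ such that
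$$\operatorname{dist}(x-y,E)^2\le22(2d+1)\,\delta/\sigma\qquad\text{whenever } f(x),f(y)\le\min f+\delta.$$

**Proof.** Put $k=2d$. We may assume $\dim\mathbb E>k$ and $\min f=0$. Let $\mathcal K$ be the set of all the differences $x-y$ in the statement. It is a symmetric convex body.

We first bound the balls inside $\mathcal K$. Define
$$\psi(v)=\min_y\{f(y)+f(y+v)\}.$$
Then $\psi(0)=0$, and $\psi\le2\delta$ on $\mathcal K$. By the implicit function theorem, $\psi$ is $C^2$ and
$$\nabla^2\psi(v)=\bigl(\nabla^2f(y)^{-1}+\nabla^2f(y+v)^{-1}\bigr)^{-1}$$
at the minimizing $y$. As a quadratic form, the sum in parentheses is at most $2/\sigma$ on a subspace of codimension at most $k$. Thus $\nabla^2\psi$ has at most $k$ eigenvalues below $\sigma/2$.

Suppose $\mathcal K$ contains a centered ball of dimension $k+1$ and radius $r$. For $0<\sigma'<\sigma/2$, maximize $\psi(v)-\sigma'\|v\|^2/2$ over this ball. A maximum in the relative interior would force $k+1$ eigenvalues of $\nabla^2\psi$ to be at most $\sigma'$. So the maximum is on the boundary, and $2\delta-\sigma'r^2/2\ge0$. Letting $\sigma'\uparrow\sigma/2$ gives
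$$r^2\le8\delta/\sigma. \tag{11}$$
For $k=0$, this already proves the lemma.

For $k>0$, consider the linear maps $T:\mathbb R^k\to\mathbb E$ that send the unit ball into $\mathcal K$. Choose one maximizing $\omega=\det(T^\top T)^{1/2}$. Then $\omega>0$. Let $E$ be the range of $T$, and let $s\in\mathcal K$ have distance $h$ from $E$. By symmetry, convexity and the Cauchy–Schwarz inequality, the map
$$T'=\Bigl[\sqrt{\tfrac{k}{k+1}}\,T,\ \tfrac{s}{\sqrt{k+1}}\Bigr]$$
sends the unit ball of $\mathbb R^{k+1}$ into $\mathcal K$. The product of its singular values is
$$\Bigl(\frac{k}{k+1}\Bigr)^{k/2}\frac{\omega h}{\sqrt{k+1}}\ge\frac{\omega h}{\sqrt{e(k+1)}}.$$
By maximality, the product of the $k$ largest is at most $\omega$. The smallest is therefore at least $h/\sqrt{e(k+1)}$. Now (11) gives $h^2\le8e(k+1)\delta/\sigma$, and $8e<22$. ♯

### 4.2 Large eigenvalues

Large eigenvalues of a function are small eigenvalues of its conjugate. We use this to compute $L$-steps when the gradient is not $L$-Lipschitz. The iteration below is a space dilation method in the sense of Shor [19], and the stopping test is a relative error criterion as in [20].

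**Lemma 5.** Let $f\in C^2(\mathbb E)$ satisfy $0\preceq\nabla^2f\preceq MI$, where $M\ge L$. Suppose that $\nabla^2f(x)$ has at most $d'$ eigenvalues above $L$ at every $x$. Then an $L$-step of $f$ at any $q$ can be computed from $O((d'+1)^2\log^3(2M/L))$ values and gradients.

**Proof.** Let $h(x)=f(x)+\frac L2\|x-q\|^2$, with minimizer $y^*$. Suppose that
$$\|\nabla h(y)\|\le L\|y-q\|. \tag{12}$$
Squaring gives $\|g\|^2\le2L\langle g,q-y\rangle$ for $g=\nabla f(y)$. By convexity, $(y,g)$ is then an $L$-step.

Put $r_0=\|\nabla f(q)\|/L$, which we may assume positive. Since $LI\preceq\nabla^2h\preceq2MI$,
$$\frac{L}{2M}\,r_0\le\|q-y^*\|\le r_0,\qquad \|\nabla h(y)\|\le2M\|y-y^*\|.$$
Hence (12) holds once $\|y-y^*\|\le r_0L^2/(6M^2)$. It suffices to halve a known distance bound $O(\log(2M/L))$ times.

Suppose then that $\|z_0-y^*\|\le r$. Fix an integer $N\ge1$, and put $\eta=N^{-1/2}$ and $Q_0=I$. For $0\le j<N$, set
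$$g_j=\frac{\nabla h(z_j)}{|\nabla h(z_j)|_{Q_j^{-1}}},\qquad z_{j+1}=z_j-\eta rQ_j^{-1}g_j,\qquad Q_{j+1}=Q_j+\frac\eta2g_jg_j^\top,$$
stopping if a gradient vanishes. We show that, for a suitable $N$, the iterate of least value satisfies $h(z_j)-h(y^*)\le\delta:=Lr^2/8$. By strong convexity, this iterate lies within $r/2$ of $y^*$.

Assume that no iterate satisfies this inequality. Define
$$\beta_j=\langle g_j,z_j-y^*\rangle/r,\qquad W_j=|z_j-y^*|_{Q_j}^2/r^2.$$
Then $0<\beta_j\le\sqrt{W_j}$. As long as $W_j\le4$,
$$W_{j+1}=W_j-2\eta\beta_j+\eta^2+\frac\eta2(\beta_j-\eta)^2\le W_j-\eta\beta_j+\frac32\eta^2.$$
By induction, $W_j\le5/2$ for all $j\le N$, and $\sum_j\beta_j\le\frac52\eta N$. So the set $\mathcal I=\{j:\beta_j\le5\eta\}$ has at least $N/2$ elements.

Put $Z=\frac\eta2\sum_{j\in\mathcal I}g_jg_j^\top$, and build $I+Z$ term by term. Just before term $j$ is added, the partial sum is at most $Q_j$. That term therefore multiplies the determinant by at least $1+\eta/2$. Hence
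$$\log\det(I+Z)\ge\frac N2\log(1+\eta/2)\ge\frac{\sqrt N}{6}. \tag{13}$$

For an upper bound, let $\varphi$ be the convex conjugate of $s\mapsto h(y^*+s)-h(y^*)$. It is $C^2$ and $1/(2M)$-strongly convex, with minimum $\varphi(0)=0$. Its Hessian has at most $d'$ eigenvalues below $1/(2L)$. By Lemma 4, there is a subspace $E$ of dimension at most $2d'$ such that
$$\varphi(v)\le\delta\quad\Longrightarrow\quad \operatorname{dist}(v,E)^2\le44(2d'+1)L\delta,\quad \|v\|^2\le4M\delta.$$
The number $\alpha_j=\langle\nabla h(z_j),z_j-y^*\rangle$ exceeds $\delta$, and Fenchel's equality gives $\varphi(\nabla h(z_j))\le\alpha_j$. By convexity, the implication applies to $v=\delta\nabla h(z_j)/\alpha_j=\delta g_j/(r\beta_j)$. Therefore
$$\operatorname{dist}(g_j,E)^2\le352(2d'+1)\beta_j^2,\qquad\|g_j\|^2\le32(M/L)\beta_j^2.$$
It follows that $\operatorname{tr}Z\le400M/L$. By (2), the eigenvalues of $Z$ after the first $2d'$ sum to at most $4400(2d'+1)$. Consequently,
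$$\log\det(I+Z)\le2d'\log(1+400M/L)+4400(2d'+1).$$
This contradicts (13) when $N=\lceil C(d'+1)^2\log^2(2M/L)\rceil$ and $C$ is a large absolute constant. ♯

**Theorem 2.** Let $0<\sigma\le L\le M$, and let $f\in C^2(\mathbb E)$ have a minimizer within distance $R$ of $x_0$. Suppose that, at every point, the eigenvalues of $\nabla^2f$ lie in $[0,M]$, with at most $d$ below $\sigma$ and at most $d'$ above $L$. Let $0<\varepsilon\le LR^2$ and $\bar\ell=\log(2LR^2/\varepsilon)$. Given these parameters, a deterministic algorithm finds $p$ with $f(p)-\min f\le\varepsilon$ using
$$O\Bigl((d+\bar\ell)\bigl(\sqrt{(d+1)\kappa}+d^2\bigr)(d'+1)^2\log^3\!\frac{2M}{L}\cdot\bar\ell\Bigr)$$
values and gradients. If $\min f$ is also given, the factor $d+\bar\ell$ can be replaced by $d+1$.

**Proof.** Put
$$\Phi(x)=f(x)+\frac{\varepsilon}{2R^2}\|x-x_0\|^2.$$
Then $\min f\le\Phi^*\le\min f+\varepsilon/2$, and the minimizer of $\Phi$ lies within $R$ of $x_0$. Lemma 5, with parameters $2L$ and $2M$, supplies $2L$-steps of $\Phi$ and of all functions (4).

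By (3), one such step at $x_0$ gives a point $x_1$ with
$$\Phi(x_1)-\Phi^*\le R\|g\|-\|g\|^2/(4L)\le LR^2.$$
Start Algorithm 2 at $x_1$. Take $b=\min f$ if this is known, and $b=\Phi(x_1)-LR^2$ otherwise. In both cases $\delta_0\le2LR^2$.

By strong convexity, we may take $D^2=32LR^4/\varepsilon$. By Lemma 4, Assumption 1 holds with dimension $2d$ and modulus $\sigma/(11(2d+1))$. Apply Theorem 1 with accuracy $\varepsilon/2$. Here $\ell=O(\bar\ell)$, and $\ell_b\le\log2$ when $b=\min f$. Multiplying (9) by the cost in Lemma 5 gives the stated count. The output satisfies $f(p)\le\Phi(p)\le\min f+\varepsilon$. ♯

**Remark 3.** For an example with moving outliers at both ends, take
$$f(X)=F(X)+\sum_{i=1}^n\phi_i(\|X_{i,:}\|).$$
Let $F$ be $C^2$ with $0\preceq\nabla^2F\preceq\frac L2I$. Let each $\phi_i$ be even and $C^2$, with $\sigma\le\phi_i'(r)/r\le L/2$ and $0\le\phi_i''\le M/2$. Theorem 2 applies with $d=d'=n$, for every $t$. The algorithm does not need to know this decomposition.

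### 4.3 A lower bound

The next result shows that the product $d\sqrt\kappa$ in (9) is necessary. It combines classical polynomial estimates with Nemirovski's rotation argument [21].

**Theorem 3.** Let $d\ge1$, $\kappa\ge2$ and $R,\varepsilon>0$. Let $N$ be an integer with
$$0\le N<\frac{d\sqrt\kappa}{4}\log\frac{\sigma R^2}{64d^4\varepsilon}, \tag{14}$$
and suppose $\dim\mathbb E\ge3N+3$. For every deterministic method making $N$ queries for value and gradient, there is a quadratic $f$ with the following properties.

- It has $\min f=0$ and a minimizer of norm $R$.
- At most $d$ of its eigenvalues lie in $[32\varepsilon/R^2,\sigma)$, and the rest lie in $[\sigma,L]$.
- The output of the method has value greater than $\varepsilon$.

**Proof.** Put $\eta=32d^4\varepsilon/R^2$. By (14), $\eta<\sigma/2$. Define
$$\lambda_i=\eta\sin^2\frac{i\pi}{2d}\quad(0\le i\le d),\qquad\Sigma=\{\lambda_1,\dots,\lambda_d\}\cup[\sigma,L].$$
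We claim that every real polynomial $P$ of degree at most $N$ with $P(0)=1$ satisfies
$$\max_{\lambda\in\Sigma}\lambda P(\lambda)^2>2\varepsilon/R^2. \tag{15}$$

Suppose not. Since $\lambda_1\ge\eta/d^2$, we then have $|P|\le1/(4d)$ on $\Sigma$. Let $\mathcal L(P)$ be the sum $\sum_{i=0}^d(-1)^iP(\lambda_i)$ with its first and last terms halved. Then $|\mathcal L(P)|\ge1/4$.

By discrete orthogonality of the Chebyshev polynomials, $\mathcal L$ vanishes on polynomials of degree below $d$. It equals $d$ on $T_d(1-2\lambda/\eta)$, whose leading coefficient has modulus $(4/\eta)^d/2$. Thus $\mathcal L(P)$ is $\pm2d(\eta/4)^d$ times the divided difference of $P$ at $\lambda_0,\dots,\lambda_d$. Cauchy's formula for this divided difference gives
$$\frac14\le2d\Bigl(\frac\eta4\Bigr)^d\frac{\sigma}{(\sigma/2)^{d+1}}\max_{|z|=\sigma}|P(z)|.$$

Bernstein's inequality states that $|P(z)|\le e^{N\omega}\max_{[\sigma,L]}|P|$ whenever $\omega\ge0$ and $|z-\sigma|+|z-L|\le(L-\sigma)\cosh\omega$. On $|z|=\sigma$, the sum of the two distances is at most $L+3\sigma$. Since $\kappa\ge2$, we may take $\omega=4/\sqrt\kappa$. Hence
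$$e^{4N/\sqrt\kappa}\ge\tfrac14(2\sigma/\eta)^d\ge\bigl(\sigma/(2\eta)\bigr)^d,$$
contrary to (14). This proves (15).

The left side of (15) attains its minimum over $P$. By the minimax theorem, there is a probability measure $\nu$ on $\Sigma$ with $\int\lambda P^2\,d\nu>2\varepsilon/R^2$ for all such $P$. Only $2N+1$ moments are involved, so by Carathéodory's theorem we may assume that $\nu$ has $k\le2N+2$ atoms. Necessarily $k\ge N+1$.

Let $\Lambda$ be the diagonal matrix of these atoms, and let $\nu_i$ be their masses. Put
$$\bar x=R(\sqrt{\nu_i})_{i\le k},\qquad f_0(x)=\tfrac12\langle x-\bar x,\Lambda(x-\bar x)\rangle,\qquad \mathcal K_j=\operatorname{span}\{\Lambda\bar x,\dots,\Lambda^j\bar x\}.$$
Then $f_0>\varepsilon$ on $\mathcal K_N$, and $\nabla f_0$ maps $\mathcal K_{j-1}$ into $\mathcal K_j$. Choose orthonormal coordinates in which $\mathcal K_j$ is spanned by the first $j$ coordinate vectors. For a matrix $U$ with orthonormal columns $u_1,\dots,u_k$, define
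$$f(x)=f_0(U^\top x)+\frac\sigma2\bigl(\|x\|^2-\|U^\top x\|^2\bigr).$$
This function has the first two stated properties for every such $U$.

Let $x_1,\dots,x_N$ be the queries and $x_{N+1}$ the output. After $x_j$ is announced, choose $u_j$ orthogonal to $x_1,\dots,x_j$ and to the earlier columns. At the end, choose the remaining columns orthogonal to all $N+1$ points. This is possible because $\dim\mathbb E\ge k+N+1$.

Then $U^\top x_j\in\mathcal K_{j-1}$. So the answer at $x_j$ depends only on $u_1,\dots,u_j$, and all answers agree with the final $f$. Finally, $U^\top x_{N+1}\in\mathcal K_N$, so $f(x_{N+1})>\varepsilon$. ♯

**Remark 4.** With $x_0=0$ and $b=0$, these quadratics satisfy Assumption 1 with $\delta_0\le LR^2/2$ and $D^2=LR^4/(4\varepsilon)$. Suppose that
$$\kappa\ge\max\{2,d^4\},\qquad \varepsilon\le\frac{\sigma R^2}{(64d^4)^2\kappa}.$$
Then (9) is $O(d\sqrt\kappa\log(LR^2/\varepsilon))$, while the right side of (14) is at least $\frac18d\sqrt\kappa\log(LR^2/\varepsilon)$. In this range, Theorem 1 with known optimal value is optimal up to an absolute constant.

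## 5 Conclusions

Starting from the spectrum of the $\ell_{2,1}$-norm, we have shown that a few outlying eigenvalues do not prevent fast, dimension-free convex minimization, even when their directions are unknown and moving. Under Assumption 1, with known optimal value and in the range of Remark 4, general smooth convex functions are no harder than quadratics, up to an absolute constant.

Some gaps remain. We do not know whether the term $d^2$ in (9), or the extra logarithm for an unknown optimal value, can be removed. Under the pointwise condition of Theorem 2, the coefficient of $\sqrt\kappa$ exceeds the lower bound by a factor $\sqrt d$, even with $d'=0$ and known optimal value. We do not claim that the dependence on $d'$ is sharp. The results do not cover the nonconvex losses allowed in [1]. Finally, the constants are large, and we have not tested the algorithm numerically.
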